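# How liberal is a random field P-value with estimated curvatures?

Claude

*Autonomous unpublished manuscript*

## Abstract

Thresholds for T-statistic random fields are often set from the expected Euler characteristic, with the Lipschitz-Killing curvatures replaced by the unbiased estimators of Taylor and Worsley (2007). We find the true size of this test as the nominal level $\alpha$ tends to zero, with $\nu\ge 2D+2$ degrees of freedom held fixed. The data are smooth, non-degenerate Gaussian fields, observed everywhere on a $D$-dimensional region. The estimated lower order curvatures are assumed bounded, as they are on intervals, on closed surfaces, and for analytic fields of finite rank.

The ratio of size to level has a limit that need not be 1, but is bounded independently of the correlation structure. In one dimension we find the worst case exactly; it increases with $\nu$ to $\sqrt\pi/\Gamma(3/4)^2=1.180$. In two and three dimensions our upper bounds increase to 1.273 and 1.336, and examples come within 2% of them. In every dimension there are fields on which the test is liberal, and no non-negative unbiased estimator of the volume term removes the excess.

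## 1 Introduction

Our starting point is the pair of brain mapping studies in Taylor and Worsley (2007), henceforth TW. One compares cortical thickness between the sexes, and the other looks for an fMRI response to spoken sentences. In both, the residuals are used twice: their length is the denominator of a T-statistic, and their direction determines its threshold. We ask what this double use does to the false positive rate.

The data follow the linear model
$$Y_i(s)=x_i\beta(s)+\sigma(s)Z_i(s),\qquad s\in S,\tag{1}$$
where the $Z_i$ are independent copies of a zero mean, unit variance Gaussian field $Z$. Let $T(s)$ be the T-statistic for a contrast, with $\nu$ degrees of freedom, and let $u(s)$ be the vector of residuals scaled to unit length. The expected Euler characteristic of $\{T\ge t\}$ is $\sum_d\mathcal L_d\rho_d(t)$, where the densities $\rho_d$ are known and the Lipschitz-Killing curvatures (LKCs) $\mathcal L_d$ are not (Taylor 2006). TW estimate $\mathcal L_d$ by the intrinsic volume $\mu_d(u(S))$. This is unbiased, so the estimated P-value at any fixed threshold is unbiased for the expected Euler characteristic. That does not determine the size of the test.

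Our answer is simplest when $S$ is an interval. The estimated P-value is then
$$\mathbb P(T(s)\ge t)+\frac{\operatorname{length}(u(S))}{2\pi}\Big(1+\frac{t^2}{\nu}\Big)^{-(\nu-1)/2},$$
evaluated at the observed maximum $t$. If the length is replaced by the true $\mathcal L_1$, Rice's formula shows that the size is at most $\alpha$. With the estimate, we prove that for every $\nu\ge4$
$$\sup_Z\ \lim_{\alpha\to0}\frac{\text{size}}{\alpha}=\frac{\sqrt\pi}{\Gamma(\frac34)^2}\cdot\frac{\Gamma(\frac\nu2+\frac14)^2}{\Gamma(\frac\nu2)\Gamma(\frac{\nu+1}2)}>1,\tag{2}$$
where the supremum is over the smooth non-degenerate fields of Section 2.1.

The closest earlier result is Theorem 2 of Telschow and Schwartzman (2019). It bounds the error rate with estimated LKCs as the sample size tends to infinity, where the estimation error disappears. Telschow et al. (2019) and Telschow and Davenport (2023) give other estimators, and the latter study the size by simulation. Taylor et al. (2005) and Kuriki and Spodarev (2025) treat the accuracy of the approximation when the geometry is known. We know of no earlier evaluation of the size of the TW test at fixed $\nu$.

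Section 2 defines the test, and Section 3 finds its limiting size. Section 4 gives the upper bound, the examples, and the lower bound for other unbiased estimators. Section 5 gives numerical values and the limitations of the results. Proofs are in the Appendix.

## 2 The test with estimated LKCs

### 2.1 Assumptions

Let $S$ be a compact smooth $D$-dimensional manifold, possibly with boundary. A dot denotes a spatial derivative. We assume throughout:

**(A)** $Z$ has $C^2$ sample paths, $(Z(s),Z(s'),\dot Z(s'))$ has a non-singular covariance matrix whenever $s\neq s'$, and $\nu\ge2D+2$.

Under the null hypothesis, after an orthogonal transformation and cancellation of $\sigma$,
$$T=\sqrt\nu\,Y_0/\|r\|,\qquad u=r/\|r\|,$$
where $Y=(Y_0,r)$ consists of $\nu+1$ independent copies of $Z$. We work with the fine mesh limit of the TW estimator, whose volume term is
$$\widehat{\mathcal L}=\mu_D(u(S))=\int_S\det(\dot u'\dot u)^{1/2}\,ds .$$

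We say that $Z$ has *finite rank* if $Z(s)=\langle\phi(s),\xi\rangle$, where $\phi(s)$ is a unit vector and $\xi$ is a finite dimensional standard Gaussian vector. We call it *analytic* if, in addition, $S$, $\partial S$ and $\phi$ are real analytic. Finitely many voxels smoothed by a Gaussian kernel give such a field on any analytic region.

### 2.2 The estimated P-value

Let $\ell_0,\dots,\ell_{D-1}$ be the statistics used for the lower order LKCs, and put
$$\widehat P=\sup_{t\ge\max T}\Big\{\widehat{\mathcal L}\rho_D(t)+\sum_{d<D}\ell_d\rho_d(t)\Big\}.\tag{3}$$
The test rejects when $\widehat P\le\alpha$, which amounts to thresholding at the last point where the expression in braces exceeds $\alpha$. We assume:

**(B)** The $\ell_d$ are almost surely bounded by a constant, and $\ell_{D-1}\ge0$.

This holds for the test that uses only the volume term. It also holds for the full TW test, $\ell_d=\mu_d(u(S))$, in each of these cases:

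- $D=1$;
- $S$ is a closed surface;
- $Z$ is analytic of finite rank, with $D$ arbitrary.

In the first two cases the $\ell_d$ are constants. The third is checked in Appendix A.1.

## 3 The size at small levels

### 3.1 Intuitive idea: the data seen from a peak

Let $\mathbb S^j$ be the unit sphere in $\mathbb R^{j+1}$ and $\omega_j$ its volume. Put
$$v=Y/\|Y\|,\qquad M=v(S)\subset\mathbb S^\nu .$$
The maximum of $T$ is large when $M$ passes close to the pole $(1,0,\dots,0)$, so that all the residuals nearly vanish at one point. This mechanism is well known (Worsley 1994; Cao 1999; Cheng 2027).

Now $u(S)$ is the radial projection of $M$ from that same pole. So at a high peak, $\widehat{\mathcal L}$ is the apparent size of $M$ to an observer standing almost on $M$. The part underfoot fills a hemisphere, and the rest may be foreshortened. The tube argument of Hotelling (1939) and Weyl (1939) then suggests that each point of $M$ contributes to the size in inverse proportion to what is seen from it.

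### 3.2 Formal definition: visual volume

Let $M$ be a compact $C^2$ $D$-dimensional submanifold of a sphere, possibly with boundary, containing no pair of antipodal points. Let $\tau_q$ be an orthonormal tangent frame at $q\in M$. Radial projection from a point $p$ of the sphere has Jacobian
$$J(p;q)=\frac{\operatorname{dist}(p,\operatorname{span}(q,\tau_q))}{\{1-\langle p,q\rangle^2\}^{(D+1)/2}} .$$
For interior points $q$ of $M$ define the visual volume $V(q)$ (compare Gromov 1983), and the functional $\kappa$, by
$$V(q)=\frac{\omega_D}2+\int_MJ(q;q')\,dq',\qquad \kappa(M)=\int_M\frac{dq}{V(q)} .$$
Under (A), $v(S)$ is almost surely such a submanifold. Put $\kappa(Z)=\mathbb E\,\kappa(v(S))$.

**Theorem 1.** *Under (A), (B) and the null hypothesis,*
$$\lim_{\alpha\to0}\mathbb P(\widehat P\le\alpha)/\alpha=\kappa(Z).$$

Since $V\ge\omega_D/2$, we have $\kappa(Z)\le2\mathcal L_D/\omega_D$, so the test is very conservative on small regions. Our interest is in how large $\kappa(Z)$ can be.

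## 4 The worst case

### 4.1 An upper bound

For a positive random variable $W$ let $c(W)=\mathbb EW/(\mathbb EW^{1/2})^2$. Define
$$c_j=c(\chi_j)=\frac{\Gamma(\frac j2)\Gamma(\frac{j+1}2)}{\Gamma(\frac j2+\frac14)^2},\qquad C_D=\prod_{j=1}^Dc_j,\qquad\gamma=\prod_{j=1}^Dc_{\nu-j+1}^{-1}.$$
The factor $\gamma$ increases to 1 as $\nu\to\infty$.

**Theorem 2.** *Every $M\subset\mathbb S^\nu$ as in Section 3.2, with $\nu>D$, satisfies $\kappa(M)\le\gamma C_D$. Hence $\kappa(Z)\le\gamma C_D$ under (A).*

The bound does not depend on the volume, curvature or topology of $M$. The proof cuts $M$ by a random subspace and gives each of the $N$ intersection points weight $1/N$. This device, followed by the Cauchy-Schwarz inequality, is used by de Caen (1997) for finite unions of events.

### 4.2 Fields that attain or approach it

With $(a)_j$ denoting the rising factorial, let
$$F_D=\sum_{j=0}^\infty\frac{(\frac14)_j^2\,(\frac D2)_j}{j!\,(\frac12)_j\,(\frac{D+1}2)_j}.$$

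**Theorem 3.** *Let $D\ge1$, $\nu\ge2D+2$ and $\epsilon>0$. There is an analytic field of finite rank on the unit ball of $\mathbb R^D$, satisfying (A), with*
$$\kappa(Z)\ge\gamma F_D-\epsilon .$$
*Moreover $\gamma F_D>1$, and $F_D\to\infty$ as $D\to\infty$.*

Gauss's summation formula gives $F_1=C_1=\sqrt\pi/\Gamma(3/4)^2$. Theorems 1–3 therefore prove (2). In the next two dimensions,
$$F_2=1.2607,\quad C_2=4/\pi=1.2732,\qquad F_3=1.3115,\quad C_3=1.3359 .$$

The examples have the form
$$Z(s)=\frac{\langle f(ns),\xi\rangle+W(s)}{\{1+\|f(ns)\|^2\}^{1/2}},\tag{4}$$
where $f:\mathbb R^D\to\mathbb R^D$ is periodic, $n$ is large, and $W$ is a field independent of $\xi$ with short range correlation. Nearly all the roughness comes from the $D$ variables in $\xi$, so the tangent spaces of $M$ nearly share a common $D$-dimensional subspace. The function $f$ controls where the volume of $M$ lies relative to that subspace, and so how much of it is foreshortened.

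### 4.3 Other unbiased estimators

One might hope to remove the excess by a better unbiased estimator. This is impossible.

Let $Z=\langle\phi,\xi\rangle$ have finite rank and satisfy (A). Consider all models (1) in which

- $\sigma(s)Z_i(s)=\langle\phi(s),\xi_i\rangle$, with $\xi_i\sim\mathrm N(0,\Sigma)$ and $\Sigma$ an unknown positive definite matrix;
- each component of $\beta(s)$ is an unknown linear combination of the components of $\phi(s)$.

**Theorem 4.** *Let $\widetilde{\mathcal L}\ge0$ be any statistic of the full data, possibly randomized, that is unbiased for $\mathcal L_D$ in all these models. Let $\widetilde P$ be (3) with $\widetilde{\mathcal L}$ in place of $\widehat{\mathcal L}$ and any $\ell_d$ satisfying (B). Then at $\Sigma=I$ and $\beta=0$,*
$$\limsup_{\alpha\to0}\mathbb P(\widetilde P\le\alpha)/\alpha\ge\kappa(Z).$$

In this sense the TW estimator is the least liberal of all non-negative unbiased estimators. On the fields of Theorem 3, every one of them gives a test that exceeds its nominal level.

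## 5 Applications

Table 1 gives the bounds $\gamma F_D$ and $\gamma C_D$ for the worst limiting ratio of size to level.

| $\nu$ | $D=1$ | $D=2$ | $D=3$ |
|---|---|---|---|
| 10 | 1.165 | 1.226 to 1.238 | 1.255 to 1.278 |
| 40 | 1.177 | 1.253 to 1.265 | 1.299 to 1.323 |
| $\to\infty$ | 1.180 | 1.261 to 1.273 | 1.311 to 1.336 |

*Table 1: The supremum of $\kappa(Z)$ over fields on a ball. The upper values hold on every $S$.*

Running the test at level $\alpha/(\gamma C_D)$ makes the limiting ratio at most 1 for every field satisfying (A) and (B). By Theorems 3 and 4, no divisor below $\gamma F_D$ does this, for any estimator covered by Theorem 4. As an illustration, treat the 40 effective degrees of freedom of TW's fMRI study as exact. The correction then moves their threshold from 5.83 to about 5.93.

These results have three limitations.

1. They are limits as $\alpha\to0$ with $\nu$ and $Z$ fixed, so they describe thresholds with $t^2$ large compared with $\nu$. We prove nothing about the size at $\alpha=0.05$.
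2. The examples have long range correlation and are not meant as models of brain data. We also ignore the effect of sampling on a finite mesh.
3. For $D\ge2$ we have not closed the gap between $F_D$ and $C_D$.

## A Appendix

Write $k=\nu-D$, so $k\ge3$. The letter $C$ denotes constants that may change from line to line.

### A.1 Preliminaries

**Embedding.** Bulinskaya's lemma says that a $C^1$ field with locally bounded marginal densities almost surely has no zero if it has more components than parameters (Azaïs and Wschebor 2009, Proposition 6.11). Apply it to $\lambda_1r(s)+\lambda_2r(s')$, $s\ne s'$, and to $\lambda_0r(s)+\dot r(s)\lambda$, with unit coefficient vectors. These fields have at most $2D+1<\nu$ parameters. So $u$ is almost surely an embedding without antipodal pairs. The same argument applies to $v$.

**The area formula.** Let $g$ be a $C^1$ map from a $D$-manifold to a sphere. Let $X$ be a standard Gaussian matrix with $D$ rows, and let $N$ be the number of zeros of $Xg$. The area formula on $\{(s,X):Xg(s)=0\}$ gives, for measurable $G\geq0$,
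$$\mathbb E\{NG(X)\}=(2\pi)^{-D/2}\int\mathbb E\big\{G(X)\,|\det X\dot g(s)|\ \big|\ Xg(s)=0\big\}\,ds .\tag{5}$$
Almost surely all the zeros are non-degenerate. The case $G=1$ is Crofton's formula: the volume of $g$, counted with multiplicity, is $(\omega_D/2)\mathbb EN$.

**Uniform finiteness.** Consider a family of sets defined by polynomials and by analytic functions restricted to compact boxes, with finitely many real parameters. The number of components of these sets is bounded over the family, and so is the Euler characteristic of the compact ones. This follows from the o-minimality of $\mathbb R_{\rm an}$ (van den Dries and Miller 1996).

For an analytic field of finite rank, the sections of $u(S)$ by affine subspaces form such a family. Up to a constant, $\mu_d(u(S))$ is the integral of their Euler characteristics over the subspaces of codimension $d$ that meet the unit ball (Federer 1959). It is therefore bounded. Also $\mu_{D-1}(u(S))$ is half the volume of the boundary, so it is non-negative. This proves (B) in that case.

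**The densities.** Write $t=\sqrt\nu\cot\theta$. For $t>0$, equations (35) and (37) of TW give
$$\rho_d(t)=(2\pi)^{-d/2}(\cos\theta)^{-d}\,\mathbb E\,\Phi_\nu^{(d)}(\zeta\tan\theta),$$
where $\Phi_\nu$ is the $\chi_\nu$ distribution function and $\zeta\sim \mathrm N(0,1)$. Hence, as $\theta\to0$,
$$\rho_d(t)\sim a_d\,\theta^{\nu-d},\qquad a_d=\frac{\omega_{\nu-d-1}}{(\nu-d)\,\omega_\nu}.\tag{6}$$
Put $a=a_D$. Let $\Theta$ be the angle corresponding to $\max T$. It is the distance from the pole to $M$.

### A.2 Two lemmas

**Lemma 1.** *We have $\mathbb P(\min\|Y\|\le\epsilon)\le C\epsilon^{\nu+1-D}$. For each $0<b<k$ and all $\theta,\lambda>0$,*
$$\mathbb P(\Theta\le\theta,\ \widehat{\mathcal L}\le\lambda)\le C\theta^k\lambda^b .$$

*Proof.* Fix a Riemannian metric on $S$, and let $H=1+\|r\|_{C^1}$. If $\min\|r\|\le\epsilon\le1$, then $\|r\|\le2\epsilon$ on a ball of radius $\epsilon/H$. Thus
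$$1\{\min\|r\|\le\epsilon\}\le C\epsilon^{-D}H^D\int_S1\{\|r(s)\|\le2\epsilon\}\,ds.\tag{7}$$
By Gaussian regression and Fernique's theorem, each moment of $H$ given $r(s)=x$ is bounded uniformly over $s$ and $\|x\|\le2$. Taking expectations, with $Y$ in place of $r$, proves the first claim.

Fix $b<b'<k$ and two disjoint closed coordinate balls in $S$. Every $s$ is at a distance bounded below from one of them, say $U$. By (A) and compactness, for $s'\in U$ the density of $(r(s'),\dot r(s'))$ given $r(s)=x$ is at most a constant times a fixed density with i.i.d. centred Gaussian entries.

Under that density, $\det(\dot u'\dot u)^{1/2}$ is distributed as $\chi_\nu^{-D}\prod_{j=1}^D\chi_{\nu-j}$, with independent factors. This has a finite moment of order $-b'$. Jensen's inequality gives
$$\widehat{\mathcal L}^{-b'}\le C\int_U\det(\dot u'\dot u)^{-b'/2}ds'.$$
So $\mathbb E\{\widehat{\mathcal L}^{-b'}\mid r(s)=x\}$ is uniformly bounded. In the same way $\mathbb E\widehat{\mathcal L}^{-b'}<\infty$.

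Multiply (7) by $(\lambda/\widehat{\mathcal L})^b$ and use Hölder's inequality conditionally on $r(s)$. This gives
$$\mathbb P(\min\|r\|\le\epsilon,\ \widehat{\mathcal L}\le\lambda)\le C\epsilon^k\lambda^b .$$
For $\epsilon>1$ the same bound follows from Markov's inequality.

Finally, $\Theta\le\theta\le1$ implies $\min\|r\|\le2\theta\max|Y_0|$, and $Y_0$ is independent of $r$. Integrating over $Y_0$ proves the second claim for $\theta\le1$. For $\theta>1$ use Markov's inequality again. ∎

For $M$ as in Section 3.2 and $p\notin\pm M$, put $L(p)=\int_MJ(p;q)\,dq$.

**Lemma 2.** *Let $q$ be an interior point of $M$ and $e$ a unit normal there. Then $V(q)<\infty$, and $L(q\cos\theta+e\sin\theta)\to V(q)$ as $\theta\downarrow0$.*

*Proof.* Use central projection onto the tangent space of the sphere at $q$. Near $q$, $M$ is a graph $(x,g(x))$ over $\|x\|\le\eta$, with $g=O(\|x\|^2)$ and $\dot g=O(\|x\|)$. The point $p$ is $(0,y)$, with $\|y\|=\tan\theta\le\eta$.

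The squared distance from $p$ to $(x,g(x))$ is $(\|x\|^2+\|y\|^2)(1+O(\eta))$. Its distance to the tangent plane at that point is $(\|y\|+O(\|x\|^2))(1+O(\eta))$. The projection distorts these distances by factors $1+O(\eta)$. Hence
$$J(p;q')\,dq'=(1+O(\eta))\,\frac{\|y\|+O(\|x\|^2)}{(\|x\|^2+\|y\|^2)^{(D+1)/2}}\,dx .$$
The $O(\|x\|^2)$ term integrates to $O(\eta)$, also when $y=0$. This shows that $V(q)<\infty$. The remaining term is a Poisson kernel, whose integral tends to $\omega_D/2$ as $y\to0$.

Outside this neighbourhood $J(p;\cdot)\to J(q;\cdot)$ uniformly, because $-q\notin M$. Let $\theta\to0$ and then $\eta\to0$. ∎

### A.3 Proof of Theorem 1

Put $Q=a\widehat{\mathcal L}\Theta^k$ and fix $0<\delta<\omega_D/2$. We first show that
$$\mathbb P(Q\le\alpha,\ \widehat{\mathcal L}\ge\delta)\sim\kappa(Z)\,\alpha .\tag{8}$$

The law of $Y$ is rotation invariant. So $(\Theta,\widehat{\mathcal L})$ has the law of $(\operatorname{dist}(p,M),L(p))$, where $p$ is uniform on $\mathbb S^\nu$ and independent of $Y$. Condition on $Y$. The event in (8) places $p$ in the tube about $M$ of radius $\theta_\alpha=(\alpha/a\delta)^{1/k}$.

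The points of this tube whose nearest point lies on $\partial M$ have volume $O(\theta_\alpha^{k+1})=o(\alpha)$. For small $\alpha$ the others are uniquely of the form $p=q\cos\theta+e\sin\theta$, with volume element $(1+O(\theta))\theta^{k-1}d\theta\,de\,dq$. Substitute $a\theta^k=\alpha z$ and normalize $de$ to have total mass 1. The conditional probability, divided by $\alpha$, becomes
$$(1+o(1))\int_M\!\int\!\int_0^{1/\delta}1\{zL(p)\le1,\ L(p)\ge\delta\}\,dz\,de\,dq+o(1).$$
By Lemma 2 and bounded convergence this tends to $\kappa(M)$.

To remove the conditioning, let $K=\|Y\|_{C^1}/\min\|Y\|$, a Lipschitz constant for $v$. For $\theta_\alpha\le1$ the tube is covered by $C(1+K/\theta_\alpha)^D$ caps of radius $2\theta_\alpha$. Its volume is therefore at most $C(1+K)^D\alpha/\delta$. Since $\nu+1-D>D$, Lemma 1 and Hölder's inequality give $\mathbb EK^D<\infty$. Dominated convergence proves (8).

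Now fix $0<\epsilon<1$. By (6) and (B) there is $\theta_1>0$ such that, on $\{\widehat{\mathcal L}\ge\delta\}$:

- if $\Theta\le\theta_1$, then $(1-\epsilon)Q\le\widehat P\le(1+\epsilon)Q$;
- if $\Theta>\theta_1$, then $\widehat P$ and $Q$ are both at least $(1-\epsilon)a\delta\theta_1^k$.

Since $\epsilon$ is arbitrary, (8) holds with $\widehat P$ in place of $Q$.

It remains to treat $\widehat{\mathcal L}<\delta$. Since $\ell_{D-1}\ge0$, for all small $\theta$ the expression in braces in (3) is at least $\frac a2\widehat{\mathcal L}\theta^k-C\theta^{k+2}$. Evaluate it at $\theta=\min(\Theta,\alpha^{1/(k+2)})$. We find that, for small $\alpha$, the event $\widehat P\le\alpha$ implies
$$\widehat{\mathcal L}\le C\alpha^{2/(k+2)}\qquad\text{or}\qquad\widehat{\mathcal L}\Theta^k\le C\alpha .$$

Choose $b$ with $(k+2)/2<b<k$. By Lemma 1 the first event has probability $o(\alpha)$. Split the second according to $\lambda/2<\widehat{\mathcal L}\le\lambda$, where $\lambda=2^{-j}\delta$, $j\ge0$. Lemma 1 bounds each piece by $C\alpha\lambda^{b-1}$. So
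$$\limsup_{\alpha\to0}\mathbb P(\widehat P\le\alpha,\ \widehat{\mathcal L}<\delta)/\alpha\le C\delta^{b-1},$$
with $C$ independent of $\delta$. Let $\delta\to0$. ∎

### A.4 Proof of Theorem 2

Let $X$ be a $D\times(\nu+1)$ standard Gaussian matrix and $N=\#\{q\in M:Xq=0\}$. Write $\mathbb E_q$ for expectation given $Xq=0$, and $\Delta=|\det X\tau_q|$.

Applying (5) to a great sphere shows that $(2\pi)^{-D/2}\mathbb E_q\Delta=2/\omega_D$. So (5) with $G=1\{N\ge1\}/N$ gives
$$\frac2{\omega_D}\int_M\frac{\mathbb E_q(\Delta/N)}{\mathbb E_q\Delta}\,dq\le1.\tag{9}$$

Given $Xq=0$, the matrix $X$ is standard Gaussian on $q^\perp$. Apply Crofton's formula to the radial projection from $q$, and count the zero at $q$ itself. This gives
$$\mathbb E_qN=2V(q)/\omega_D .\tag{10}$$

On $q^\perp$ write $X=AO$, where $A=(XX')^{1/2}$. The factors $A$ and $O$ are independent, and $N$ depends only on $O$. Also $\Delta=\det A\cdot\Delta_0$, where $\Delta_0=|\det O\tau_q|$. By the Cauchy-Schwarz inequality,
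$$\frac1{\mathbb E_qN}\le\frac{\mathbb E_q(\Delta_0/N)}{(\mathbb E_q\Delta_0^{1/2})^2}=c(\Delta_0)\,\frac{\mathbb E_q(\Delta/N)}{\mathbb E_q\Delta}.\tag{11}$$

The functional $c$ is multiplicative over independent factors. By the Bartlett decomposition, $\Delta$ is a product of independent $\chi_1,\dots,\chi_D$, and $\det A$ is a product of independent $\chi_\nu,\dots,\chi_{\nu-D+1}$. Hence $c(\Delta_0)=\gamma C_D$. Integrating (11) over $M$ and using (9) and (10) gives $\kappa(M)\le\gamma C_D$. ∎

### A.5 Proof of Theorem 3

**Step 1: reduction to a fixed manifold.** Let $Z=\langle\phi,\xi\rangle$ have finite rank and satisfy (A). Then $\phi(S)$ is a submanifold as in Section 3.2. We claim that
$$\kappa(Z)\ge\gamma\,\kappa(\phi(S)).\tag{12}$$

Write $Y=\Xi\phi$, with $\Xi$ standard Gaussian. Fix an interior point $s$ and let $q=\phi(s)$. The component of the field $Y$ orthogonal to $Y(s)$ has the form $\Xi^*\phi$. Here $\Xi^*$ annihilates $q$, is standard Gaussian from $q^\perp$ to $\mathbb R^\nu$, and is independent of $Y(s)$.

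The Jacobian of the map from $\phi(S)$ to $v(S)$ at $q$ is $R/\|Y(s)\|^D$, where
$$R=\det\{(\Xi^*\tau_q)'(\Xi^*\tau_q)\}^{1/2}.$$
We have $c(R)=1/\gamma$. Also $\mathbb ER\cdot\mathbb E\|Y(s)\|^{-D}=1$, by equation (46) of TW.

The visual volume $V^*$ of $v(S)$ from $v(s)$ is $\omega_D/2$ plus the volume of $\Xi^*\phi/\|\Xi^*\phi\|$. That volume is the TW estimator, based on $\nu$ copies, of the volume of the radial projection of $\phi(S)$ from $q$. Its integrand is unbiased at each point (Kiebel et al. 1999; TW, Appendix A.5). So $\mathbb EV^*=V(q)$, the visual volume of $\phi(S)$. By the Cauchy-Schwarz inequality,
$$\mathbb E\frac{R}{\|Y(s)\|^DV^*}=\frac{\mathbb E(R/V^*)}{\mathbb ER}\ge\frac{(\mathbb ER^{1/2})^2}{\mathbb ER\ \mathbb EV^*}=\frac\gamma{V(q)} .$$
Integrating over $q$ proves (12).

**Step 2: the construction.** Let $S$ be the unit ball. Let $f:\mathbb R^D\to\mathbb R^D$ be a $2\pi$-periodic trigonometric polynomial with $\det\dot f\not\equiv0$. For an integer $m\ge1$ put
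$$w(s)=\frac{(1,s)^{\otimes2m}}{(1+\|s\|^2)^m},\qquad\tilde\phi(s)=(f(ns),w(s)),\qquad\phi=\tilde\phi/\|\tilde\phi\| .$$
The vector $w(s)$ has unit length. For $s\ne s'$, the inner product $\varrho(s,s')=\langle w(s),w(s')\rangle$ lies in $[0,1)$ and tends to 0 as $m\to\infty$.

The resulting field is (4), and it is analytic of finite rank. Up to a positive factor, $W$ is a non-degenerate Gaussian polynomial of degree $2m\ge2$. Its value at $s$, together with its value and gradient at $s'\neq s$, is therefore non-degenerate. So (A) holds.

Write
$$y=\frac{f}{(1+\|f\|^2)^{1/2}},\qquad h=(1-\|y\|^2)^{1/2},$$
so that $\phi=(y,hw)$. Let $\mu$ be the image under $y$ of the measure $(2\pi)^{-D}|\det\dot f|\,h^{D+1}dz$ on one period of $f$. It has compact support in the open unit ball. Define
$$U(y,\varrho)=\int\frac{h\,(1-\varrho^2)^{1/2}}{\{1-(\langle y,y'\rangle+hh'\varrho)^2\}^{(D+1)/2}}\,\mu(dy'),\qquad\Psi(\mu)=\int\frac{\mu(dy)}{U(y,0)},$$
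where $h'=(1-\|y'\|^2)^{1/2}$. We claim that
$$\liminf_{m\to\infty}\ \liminf_{n\to\infty}\kappa(\phi(S))\ge\Psi(\mu).\tag{13}$$

Fix $m$. With $e_1,\dots,e_D$ the first $D$ coordinate vectors, we have uniformly in $s$
$$n^{-D}\,\tilde\phi\wedge\partial_1\tilde\phi\wedge\dots\wedge\partial_D\tilde\phi=\det\dot f(ns)\;w(s)\wedge e_1\wedge\dots\wedge e_D+O(1/n).\tag{14}$$
So the volume element of $\phi(S)$ is $n^D\{|\det\dot f|h^{D+1}+O(1/n)\}\,ds$. Let $q=\phi(s)=(y,hw(s))$ and $\eta>0$. We bound $V(q)$ in two parts.

*Distant points.* At $s'$ we have
$$J(q;q')\,dq'=\frac{\|q\wedge\tilde\phi\wedge\partial_1\tilde\phi\wedge\dots\wedge\partial_D\tilde\phi\|}{\|q\wedge\tilde\phi\|^{D+1}}\,ds' .$$
For $\|s'-s\|\ge\eta$ the denominator is bounded below, uniformly in $n$. The distance from $q$ to the span of $w(s'),e_1,\dots,e_D$ is $h(1-\varrho^2)^{1/2}$. Use (14) and average over the periods of $f(ns')$. These points contribute
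$$n^D\Big\{\int_{s'\in S,\ \|s'-s\|\ge\eta}U(y,\varrho(s,s'))\,ds'+o(1)\Big\},$$
uniformly in $q$.

*Nearby points.* The set $\|s'-s\|<\eta$ meets at most $C(n\eta+1)^D$ period cells. In a cell use the coordinate $z=ns'$ modulo $2\pi$, and clear denominators. The equations $X\tilde\phi=0$ then read
$$P_0(z)X_1f(z)+P_1(z)=0,$$
where $X_1$ is a $D\times D$ matrix and $P_0,P_1$ are polynomials of degree at most $2m$. By uniform finiteness, the number of isolated solutions is bounded in terms of $f$ and $m$ alone. By Crofton's formula, these points contribute at most $C(n\eta+1)^D$, where $C=C(f,m)$.

Next, $U$ is bounded uniformly in $y$ and $0\le\varrho<1$. Indeed, $(2\pi)^DU$ is the volume of the radial projection of part of the hemisphere $\{(y',h'w(s'))\}$, counted with the multiplicity of $f$. The projection of a hemisphere has volume at most $\omega_D/2$, and the multiplicity is bounded almost everywhere by uniform finiteness.

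Combining the two parts, and averaging over periods once more, gives
$$\liminf_{n\to\infty}\kappa(\phi(S))\ge\int_S\int\frac{\mu(dy)\,ds}{\int_SU(y,\varrho(s,s'))\,ds'+C\eta^D}.$$
Let $\eta\to0$ and then $m\to\infty$. The inner integral tends to $|S|\,U(y,0)$ by bounded convergence, and Fatou's lemma proves (13).

**Step 3: the measures that can be approximated.** The functional $\Psi$ is unchanged when $\mu$ is multiplied by a constant. It is continuous under weak convergence of non-zero measures supported in a fixed compact subset of the open ball.

On the period $[-\pi,\pi]^D$ take $f(z)=\psi(\|z\|)z/\|z\|$. Here $\psi\ge0$ is smooth, $\psi(x)=x$ near 0, and $\psi(x)=0$ for $x\ge1$. The image of $|\det\dot f|\,dz$ under $f$ has a radial density, equal at radius $x$ to the number of solutions of $\psi=x$.

By making $\psi$ oscillate, we can make this number any step function with positive even values on a given interval $(0,x_0)$, and zero beyond it. Multiples of the resulting $\mu$ therefore approximate any rotation invariant finite measure with compact support in the open ball, with supports in a fixed compact set. Approximating $f$ in $C^1$ by trigonometric polynomials preserves this property.

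**Step 4: the choice of measure.** Let $\mu^*$ be the law of $B^{1/2}x$, where $B\sim\mathrm{Beta}(\frac14,\frac14)$ and, independently, $x$ consists of the first $D$ coordinates of a uniform point on $\mathbb S^D$. This choice is suggested by the maximum diversity theorem of Leinster and Meckes (2016), which concerns similar functionals on finite sets. We need only a direct calculation. We have
$$\mathbb EB^j=\frac{(\frac14)_j}{(\frac12)_j},\qquad\mathbb E\langle y,x\rangle^{2j}=\frac{(\frac12)_j\,\|y\|^{2j}}{(\frac{D+1}2)_j},\qquad\mathbb E\|x\|^{2j}=\frac{(\frac D2)_j}{(\frac{D+1}2)_j}.$$
The binomial series gives
$$\int\frac{\mu^*(dy')}{(1-\langle y,y'\rangle^2)^{(D+1)/2}}=\sum_{j}\frac{(\frac14)_j}{j!}\|y\|^{2j}=h^{-1/2}.$$
So $U(y,0)=h^{1/2}$ for $\mu^*$, and
$$\Psi(\mu^*)=\int(1-\|y\|^2)^{-1/4}\mu^*(dy)=F_D .$$

Restricting $\mu^*$ to a smaller ball can only decrease $U$. So $\Psi$ of the restriction is at least the integral of $h^{-1/2}$ over that ball, which increases to $F_D$. Together with (12), (13) and Step 3, this gives fields with $\kappa(Z)\ge\gamma F_D-\epsilon$.

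**Step 5: the constants.** Each term of $F_D$ increases with $D$, to a limit of order $1/j$. Hence $F_D\ge F_1>1.18$ and $F_D\to\infty$.

The quantity $\log c_j$ is a second difference of $\log\Gamma$ with step $\frac14$. Since $(\log\Gamma)''(x)\le1/(x-1)$ for $x>1$, we have $\log c_j\le1/\{8(j-2)\}$ for $j\ge3$. Every index in $\gamma$ is at least $D+3$, so $\gamma>e^{-1/8}$. Thus $\gamma F_D>1.04$. ∎

### A.6 Proof of Theorem 4

The coefficient vectors of the data with respect to $\phi$ follow a multivariate normal linear model, with unknown regression coefficients and unknown $\Sigma$. Let $\mathcal G$ be generated by its least squares estimates and its residual cross-product matrix. This is an exponential family whose natural parameter space contains an open set, so $\mathcal G$ is complete and sufficient.

Both $\Theta$ and $\widehat{\mathcal L}$ are $\mathcal G$-measurable, and $\widehat{\mathcal L}$ is unbiased for $\mathcal L_D$. By the theorem of Lehmann and Scheffé (1950),
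$$\mathbb E(\widetilde{\mathcal L}\mid\mathcal G)=\widehat{\mathcal L}.$$

Fix $\epsilon>0$ and $0<\delta<\omega_D/2$. By (6), (B) and $\widetilde{\mathcal L}\ge0$, for all sufficiently small $\Theta$,
$$0\le\widetilde P\le(1+\epsilon)a\widetilde{\mathcal L}\Theta^k+C\Theta^{k+1}.$$
On the $\mathcal G$-measurable event $\{Q\le\alpha,\ \widehat{\mathcal L}\ge\delta\}$, the angle $\Theta$ is uniformly small as $\alpha\to0$. So on this event $\mathbb E(\widetilde P\mid\mathcal G)\le(1+2\epsilon)Q$ for small $\alpha$.

We now compare the two P-values by convexity, as Meng (1994) does for posterior predictive P-values. Conditional Jensen's inequality and (8) give
$$\int_0^\alpha\mathbb P(\widetilde P\le x)\,dx=\mathbb E(\alpha-\widetilde P)_+\ge\mathbb E\big[\{\alpha-(1+2\epsilon)Q\}_+;\ \widehat{\mathcal L}\ge\delta\big]\sim\frac{\kappa(Z)\,\alpha^2}{2(1+2\epsilon)} .$$
Therefore $\limsup_{x\to0}\mathbb P(\widetilde P\le x)/x\ge\kappa(Z)/(1+2\epsilon)$. Let $\epsilon\to0$. ∎
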